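# How far can Ferguson's definition be enriched? Random probability measures with Enriched Dirichlet laws on all product partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wade, Mongelluzzo and Petrone (2011) built the Enriched Dirichlet Process from a marginal and conditionals. They remarked that the direct route, prescribing an Enriched Dirichlet law on every product partition, can only return the Dirichlet Process. We determine exactly what this route yields on a product of two complete separable metric spaces. Apart from solutions carried by $2\times2$ and $3\times2$ tables, which we list, there are two further families. One is a Dirichlet Process with product base measure, updated by one incomplete observation at an atom. The other is an arcsine family, which requires the second variable to be binary. Outside the small tables, no solution has a free conditional precision, and only the Dirichlet Process keeps the property under sampling. The main step is a complete list of the cases in which an average of two independent beta variables, with an independent beta weight, is again beta. An example shows that partitions of bounded size do not suffice for the classification.

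**Keywords:** Bayesian nonparametric inference, Enriched Dirichlet distribution, finite dimensional distributions, randomly weighted averages, arcsine law, hypergeometric functions

## 1 Motivation

Ferguson (1973) defined the Dirichlet Process (DP) by its laws on finite partitions. These laws are explicit, but they share one precision parameter. For a two-way table, the Enriched Dirichlet distribution of Wade, Mongelluzzo and Petrone (2011), hereafter WMP, removes this restriction by giving each row a precision of its own. Their Enriched Dirichlet Process (EDP) carries the idea to a general product space $\mathcal X\times\mathcal Y$. The price, as they note, is that its finite dimensional laws are in general not available in closed form.

The ideal extension would have an Enriched Dirichlet law on every product partition. At the start of their Section 4, WMP set this aside. They state, without proof, that finite additivity forces the parameters of an ordinary Dirichlet distribution. We show that the statement has exceptions, and we find all of them.

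Later work, such as the enriched Pitman–Yor process of Rigon, Scarpa and Petrone (2020), develops the construction through marginal and conditionals. The characterization of Geiger and Heckerman (1997) assumes independence properties for both the rows and the columns, whereas here only the rows are constrained.

The closest earlier results concern randomly weighted averages; see Van Assche (1987), Johnson and Kotz (1990) and the survey by Pitman (2018). In particular, Dirichlet averages of arcsine variables are known to be symmetric beta (Cifarelli and Melilli (2000); see also Letac and Piccioni (2014)). This fact supplies our simplest exception. Other beta–gamma identities derived from hypergeometric transformations appear in Dufresne (1998). Each identity below follows from classical formulas. Our contribution is the converse, that there are no others, and the resulting classification of priors. We know of no earlier classification of either kind.

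Section 2 reduces the question to an addition rule for rows. Section 3 solves it for two rows, and Section 4 for general spaces. Section 5 gives two examples. Proofs are collected in the Appendix.

## 2 Preliminaries: rows and their sums

Let $\mathcal X$ and $\mathcal Y$ be complete separable metric spaces. Let $\mathbf P$ be a random probability measure on $\mathcal X\times\mathcal Y$, with mean $P_0$ and marginal $\mathbf P_X$. Dirichlet and beta parameters may vanish, though not all at once; a zero parameter means that the corresponding coordinate is zero.

**Definition 1.** $\mathbf P$ has *Enriched Dirichlet grids* if the following holds for all finite Borel partitions $(A_i)$ of $\mathcal X$ and $(B_j)$ of $\mathcal Y$. The vector $(\mathbf P_X(A_i))_i$ and the vectors $(\mathbf P(A_i\times B_j)/\mathbf P_X(A_i))_j$, one for each nonnull row, are independent and Dirichlet distributed.

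No relation between the parameters of different grids is assumed. If a marginal of $P_0$ is a point mass, such a $\mathbf P$ is a DP, so we leave this case aside.

By the aggregation property of the Dirichlet distribution, $\mathbf P_X\sim DP(\alpha)$ for a unique finite measure $\alpha$. For the same reason, whenever $\alpha(A)>0$,
$$\mathbf Q_A:=\mathbf P(A\times\cdot)/\mathbf P_X(A)\sim DP(\mu_A)$$
for some $\mu_A$. These objects determine the law of $\mathbf P$.

A *row* is a pair $(a;\mu)$, where $a>0$ and $\mu$ is a finite nonzero measure on $\mathcal Y$. Write $c=\mu(\mathcal Y)$ and $H=\mu/c$. If $H$ is a point mass, then $c$ is irrelevant; we call the row *degenerate* and set $c=a$. A row has *type $n$* if $a-c=n\in\{0,1,2,\dots\}$, and is *generic* otherwise.

We write
$$(a_1;\mu_1)\oplus(a_2;\mu_2)=(a_3;\mu_3)\tag{1}$$
if $a_3=a_1+a_2$ and $W\mathbf Q_1+(1-W)\mathbf Q_2\sim DP(\mu_3)$. Here $W\sim\text{beta}(a_1,a_2)$, $\mathbf Q_1\sim DP(\mu_1)$ and $\mathbf Q_2\sim DP(\mu_2)$ are independent. Under Definition 1, the rows $(\alpha(A);\mu_A)$ of two disjoint sets add up to the row of their union.

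Multiplying by a gamma$(a_3)$ variable and taking Laplace transforms shows that (1) is equivalent to $R_1R_2=R_3$, where
$$R(u)=E\Big[\Big(\int u\,d\mathbf Q\Big)^{-a}\Big]$$
for positive simple functions $u$. For rows of types 0 and 1, respectively,
$$R(u)=e^{-\int\log u\,d\mu},\qquad R(u)=e^{-\int\log u\,d\mu}\int u^{-1}\,dH.\tag{2}$$
The first formula is that of Cifarelli and Regazzini (1990). The second follows by differentiating $t\mapsto R(u+t)$.

## 3 Finite case: adding two rows

Let $\mathcal Y=\{+,-\}$, and write a row as $(a;b,b')$, so that $\mathbf Q(+)\sim\text{beta}(b,b')$. For $j=(j_+,j_-)\in\{0,1\}^2$, define the *arcsine rows*
$$[\theta;j]=\big(a;\ a+\tfrac12-j_-,\ a+\tfrac12-j_+\big),\qquad a=\theta+\tfrac12(j_++j_-),$$
whenever the right side is a row. An arcsine row is generic if $\theta\ne0$ and has type 0 if $\theta=0$. A negative $\theta$ requires $j=(1,1)$ and $\theta>-\frac12$.

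**Theorem 1.** *Up to interchanging the two summands or the two columns, the solutions of (1) on $\mathcal Y=\{+,-\}$ are the following. Parameters outside square brackets are positive, except that (a) allows degenerate rows.*

(a) $(b_1+b_1';b_1,b_1')\oplus(b_2+b_2';b_2,b_2')=(a_3;\,b_1+b_2,\,b_1'+b_2')$.

(b) $(c_1+1;c_1p,c_1p')\oplus(c_2;c_2p,c_2p')=(a_3;\,(c_1+c_2)p,\,(c_1+c_2)p')$, *where* $p+p'=1$.

(c) $(4\gamma+3;2\gamma+1,2\gamma+1)\oplus(2\gamma+2;\gamma,\gamma)=(a_3;\,3\gamma+1,\,3\gamma+1)$.

(d) $(\beta+\beta';\beta,\beta')\oplus(a;a+\beta',a+\beta)=(a_3;\,a+\beta,\,a+\beta')$.

(e) $(\beta;\beta,0)\oplus(a;b,a+\beta)=(a_3;\,b+\beta,\,a)$.

(f) $[\theta_1;j_1]\oplus[\theta_2;j_2]=[\theta_1+\theta_2;j_1+j_2]$, *where* $\theta_1\theta_2\neq0$ *and* $j_1+j_2\in\{0,1\}^2$.

(g) $[-\theta;(1,1)]\oplus[\theta;j]=\big(a_3;\frac{1+j_+}2,\frac{1+j_-}2\big)$, *where* $0<\theta<\frac12$ *and* $j\ne(0,0)$.

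(h) $(\gamma+\frac12;\gamma,\frac12-\gamma)\oplus(\gamma+\frac12;\gamma+1,\frac12-\gamma)=(a_3;\,2\gamma+\frac12,\,1-2\gamma)$, *where* $\gamma<\frac12$ *and* $\gamma\ne\frac14$.

At $\gamma=\frac14$, identity (h) is a case of (g). The types combine as follows.

| Identity | Types of the summands | Type of the sum |
|---|---|---|
| (a) | 0 and 0 | 0 |
| (b) | 1 and 0 | 1 |
| (c) | 1 and 2 | 3 |
| (d), (e) | 0 and generic | generic |
| (f), (g), (h) | both generic | generic or 0 |

The proof regards (1) as saying that a product of two Gauss hypergeometric functions is a third. The three differential equations force an algebraic relation between the logarithmic derivatives. Local exponents and positivity of the parameters then leave only the listed cases.

A third column eliminates most of the list.

**Theorem 2.** *Suppose that (1) holds on a general $\mathcal Y$ and that $H_3$ is not carried by two points. Then either both summands have type 0, or they have types 1 and 0 and $H_1=H_2$. In both cases $\mu_3=\mu_1+\mu_2$.*

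## 4 Processes with Enriched Dirichlet grids

**Theorem 3.** *A random probability measure $\mathbf P$ on $\mathcal X\times\mathcal Y$ has Enriched Dirichlet grids if and only if one of the following holds.*

(i) *$\mathbf P$ is a Dirichlet Process.*

(ii) *For a probability measure $H$ on $\mathcal Y$, a finite measure $\alpha_0$ on $\mathcal X$ and an atom $x_0$ of $\alpha_0$,*
$$\mathbf P\mid Y_0\sim DP(\alpha_0\otimes H+\delta_{(x_0,Y_0)}),\qquad Y_0\sim H.$$
*Here $\alpha=\alpha_0+\delta_{x_0}$ and $\mu_A=\alpha_0(A)H$.*

(iii) *The $\mathcal Y$-marginal of $P_0$ is carried by two points $+,-$, and $\mathbf P$ is the EDP with marginal parameter $\alpha$ and*
$$\mu(\pm,x)=\alpha(\{x\})+\tfrac12-j_\mp(\{x\}).$$
*Each of $j_+,j_-$ is either zero or a unit point mass. A point carrying one of them has $\alpha$-mass at least $\frac12$, and a point carrying both has $\alpha$-mass greater than $\frac12$. Here*
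$$\mathbf Q_A(+)\sim\text{beta}\big(\alpha(A)+\tfrac12-j_-(A),\ \alpha(A)+\tfrac12-j_+(A)\big).$$

(iv) *$\mathbf P$ is an Enriched Dirichlet table with two columns. It has either two rows, which are the summands of an identity in Theorem 1, or the three rows*
$$(a;a+\beta',a+\beta),\qquad(\beta;\beta,0),\qquad(\beta';0,\beta'),\qquad a,\beta,\beta'>0.$$

The statement of WMP is therefore correct when the $\mathcal Y$-marginal is not carried by two points and $\alpha$ has no atom of mass greater than one. Neither condition can be dropped.

Outside the tables in (iv), the precision of $\mathbf Q_A$ is $\alpha(A)$, $\alpha(A)-1$, or one of $2\alpha(A)-1$, $2\alpha(A)$, $2\alpha(A)+1$. So the exceptions bring no adjustable conditional precision. They also fail to be conjugate.

**Corollary 1.** *Suppose that $\mathbf P$ has Enriched Dirichlet grids and that $P_0$ is not carried by a table with three rows and two columns. If the posteriors given one and given two observations almost surely have Enriched Dirichlet grids, then $\mathbf P$ is a Dirichlet Process.*

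## 5 Examples

**An arcsine prior for a binary response.** Take $\alpha$ nonatomic and $\mu(\cdot,x)=(\frac12,\frac12)$ for all $x$. This EDP gives Jeffreys' prior to the success probability at each covariate value. By Theorem 3, the success probability in any subgroup $A$ of positive mass is $\text{beta}(\alpha(A)+\frac12,\alpha(A)+\frac12)$, independently over disjoint subgroups.

Observing $(x,+)$ adds $\delta_x$ to $\alpha$ and sets $j_+=\delta_x$. Thus the grids remain Enriched Dirichlet after one success and one failure. A second success destroys the property.

**Grids of bounded size.** Theorem 3 uses grids of every size, and this is necessary.

**Proposition 1.** *Let $\nu$ be a finite nonzero nonatomic measure on $\mathcal X\times\mathcal Y$, and let $K\ge2$. There is a prior different from $DP(\nu)$ that agrees with $DP(\nu)$ on every Borel partition into at most $K$ cells.*

Such a prior is Enriched Dirichlet on all grids with at most $K$ cells. For $K\ge4$, and neither marginal of $\nu$ a point mass, it cannot be so on all grids: its parameters $\alpha$ and $\mu_A$ would then be those of $DP(\nu)$. The proposition is analogous to the non-uniqueness found by Steif and Tykesson (2019) for random colourings of random partitions.

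## 6 Final remarks

Outside two small tables, conjugacy together with Enriched Dirichlet laws on all grids leads back to the DP. Even without conjugacy, no conditional precision can be chosen freely. In this sense, the EDP could not have kept these finite dimensional laws while gaining its flexibility.

We have treated two groups of variables and all Borel product partitions. Partitions into intervals only, and the nested generalized Dirichlet laws in Remark 2 of WMP, are not covered.

## Appendix

### Hypergeometric facts

For a row $(a;b,b')$, let $S=2\mathbf Q(+)-1$. For $s>1$, put
$$F(s)=E(s-S)^{-a}=(s+1)^{-a}\,{}_2F_1\big(a,b;c;\tfrac2{s+1}\big).$$
Then (1) is equivalent to $F_1F_2=F_3$. Put
$$\sigma=s^2-1,\qquad e_+=b'-a,\qquad e_-=b-a,\qquad K=F'/F.$$
Interchanging the columns interchanges $e_+$ and $e_-$, so each argument about $e_+$ also applies to $e_-$. We use four standard facts (Olver et al. (2010), Sections 15.4, 15.8 and 15.10).

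**(F1)** $F$ solves
$$\sigma F''+\tau F'+\lambda F=0,\qquad \tau=(2a+2-c)s+b-b',\quad\lambda=a(a+1-c).$$
The exponents at $\pm1$ are $0$ and $e_\pm$, and $\tau(\pm1)=\pm(2-2e_\pm)$. The exponents at infinity, in the variable $1/s$, are $a$ and $a+1-c$. Since $c>0$, $F$ is the only solution $s^{-a}g(s)$ with $g$ holomorphic at infinity and $g(\infty)=1$.

**(F2)** Let the row be nondegenerate and write $e=e_+$. If $e\notin\mathbb Z$, then
$$F=\frac{\Gamma(e)}{\Gamma(c-a)}f_0+\Gamma(-e)(s-1)^ef_1,$$
with $f_0,f_1$ holomorphic and positive at 1. If $e\in\mathbb Z$ and the row is generic, $F$ has a nonzero logarithmic term at 1. As $s\downarrow1$, $F$ has exact order $(s-1)^{\min(0,e)}$ if $e\neq0$, and $|\log(s-1)|$ if $e=0$.

**(F3)** For a row of type $n$, Euler's transformation gives
$$F=(s-1)^{-b-n}(s+1)^{-b'-n}y(s),\qquad y(s)=E(s+S)^n.$$
The polynomial $y$ does not vanish at $\pm1$, and its roots are simple by (F1). Together with (F2), this shows that $K$ is rational exactly when the row is not generic. For a generic row, the analytic continuations of $F$ therefore span all solutions of (F1).

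**(F4)** For the arcsine row $[\theta;j]$,
$$F=(s-1)^{-j_+/2}(s+1)^{-j_-/2}\Big(\frac{s+\sqrt\sigma}2\Big)^{-\theta}.$$
This function determines $\theta$ and $j$. A nondegenerate row is arcsine exactly when $|e_+|=|e_-|=\frac12$, and then $e_\pm=\frac12-j_\pm$ and $c=2\theta+1$.

### Proof of Theorem 1

*Sufficiency.* Identities (a)–(c) follow from (F3). For (c), the polynomials satisfy
$$s\big(s^2+\tfrac1{2\gamma+1}\big)=s^3+\tfrac{3s}{6\gamma+3}.$$
Identity (e) says that the product of independent beta$(a,\beta)$ and beta$(a+\beta,b)$ variables is beta$(a,\beta+b)$. Applying it once in each column gives (d). Identities (f) and (g) follow from (F4). For (h), multiply the two formulas
$${}_2F_1(\gamma,\gamma+\tfrac12;\tfrac12;z^2)=\frac{(1-z)^{-2\gamma}+(1+z)^{-2\gamma}}2,$$
$${}_2F_1(\gamma+\tfrac12,\gamma+1;\tfrac32;z^2)=\frac{(1-z)^{-2\gamma}-(1+z)^{-2\gamma}}{4\gamma z}.$$
The product is the second formula with $2\gamma$ in place of $\gamma$.

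*Necessity.* Assume $F_1F_2=F_3$.

**Step 1: an algebraic relation.** Each $K_i$ satisfies $\sigma(K_i'+K_i^2)+\tau_iK_i+\lambda_i=0$, and $K_3=K_1+K_2$. Define
$$U=-2\sigma K_1-(\tau_3-\tau_2),\qquad V=-2\sigma K_2-(\tau_3-\tau_1),\qquad h=\tau_3-\tau_1-\tau_2+2s.$$
Subtracting the first two Riccati equations from the third gives
$$UV=q:=(\tau_3-\tau_1)(\tau_3-\tau_2)-2\sigma(\lambda_3-\lambda_1-\lambda_2).\tag{3}$$
The first two equations themselves become
$$2\sigma U'=U^2+2hU+q_1,\qquad2\sigma V'=V^2+2hV+q_2.\tag{4}$$
Here $q,q_1,q_2$ are polynomials of degree at most two. Differentiating (3) and using (4), we obtain
$$(q+q_2)U+(q+q_1)V=2\sigma q'-4hq.\tag{5}$$
We also record that
$$U=(c_3-c_2)s+O(1),\quad V=(c_3-c_1)s+O(1),\quad h=(c_1+c_2-c_3)s+O(1)\tag{6}$$
at infinity, and that
$$h(\pm1)=\pm2(e_{1\pm}+e_{2\pm}-e_{3\pm}).\tag{7}$$

**Step 2: neither summand is generic.** Let the types be $n_1\le n_2$. By (F3), the sum has type $n_3=n_1+n_2$, and
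$$y_3=y_1y_2,\qquad b_3=b_1+b_2,\qquad b_3'=b_1'+b_2'.$$
In particular $h=0$. Let $m_i$ be the mean of $S_i$, and $v_i=(1-m_i^2)/(c_i+1)$ its variance.

Suppose first that $n_1=0$. If $n_2=0$, we have (a). If $n_2=1$, then $m_3=m_2$, so $m_1=m_2$, and we have (b). If $n_2\ge2$, then $y_3=y_2$ gives equal means and variances. This implies $c_3=c_2$, which is false.

Now let $n_1\ge1$. The poles of $U$ and $V$ in $\mathbb C$ are the roots of $y_1$ and $y_2$, respectively. These sets are disjoint because $y_3$ has simple roots. By (5), $y_2$ divides $q+q_1$.

If $n_2\ge3$, it follows that $q+q_1=0$. At $s=\pm1$, equations (3) and (4) give
$$q+q_1=U(V-U),\qquad q+q_2=V(U-V),$$
and $U(\pm1)=\mp2e_{1\pm}\ne0$. Hence $q+q_2=\kappa\sigma$ for a constant $\kappa$, and (5) reads $\kappa U=2q'$. By (6), $q$ has degree two. So $U$ is a polynomial, contradicting $n_1\ge1$. Thus $n_2\le2$.

Next we show that $m_1=m_2$. We have both $n_3m_3=n_1m_1+n_2m_2$ and $c_3m_3=c_1m_1+c_2m_2$. If $m_1\ne m_2$, these force $c_i=\kappa n_i$ for a common $\kappa>0$. The roots of $y_i$ have mean $-m_i$, and the squares of their deviations from the mean sum to $-n_i(n_i-1)v_i$. Pooling the roots of $y_1$ and $y_2$ gives
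$$n_3(n_3-1)v_3=\sum_{i=1,2}n_i(n_i-1)v_i-\frac{n_1n_2}{n_3}(m_1-m_2)^2.$$
However,
$$n_i(n_i-1)v_i=\frac{n_i-1}{\kappa n_i+1}\,n_i(1-m_i^2).$$
The fraction increases with $n_i$, and $n_3(1-m_3^2)\ge\sum_{i=1,2}n_i(1-m_i^2)$ by concavity. So the left side of the pooling identity is at least the sum on its right, a contradiction.

Put $t=s+m_1$. For $i=1,2$, $y_i$ is $t$ or $t^2+v_i$. Types $(1,1)$ would give $v_3=0$, which is impossible. In the other cases the third central moment of $S_3$ vanishes, so all three means are zero.

Types $(1,2)$ then give $v_2=3v_3$, that is, $c_1=2c_2+2$. This is (c). Types $(2,2)$ give $v_1v_2=ES_3^4=3/((c_3+1)(c_3+3))$. Hence
$$(c_1+1)(c_2+1)=\frac{(c_3+1)(c_3+3)}3>\frac{(c_3+2)^2}4,$$
which contradicts the inequality of arithmetic and geometric means.

**Step 3: exactly one summand is generic.** Let it be the second. Then the sum is generic. By (F3), the solutions of the third equation are $F_1$ times those of the second. A root of $y_1$ would be an ordinary point at which all these solutions vanish, so $n_1=0$.

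Comparing exponents at 1 gives $\{0,e_{3+}\}=\{-b_1,e_{2+}-b_1\}$. Thus $b_1=0$ or $b_1=e_{2+}$. Likewise $b_1'=0$ or $b_1'=e_{2-}$. These are the cases (d) and (e).

**Step 4: both summands are generic.** Neither $U$ nor $V$ is rational, so $q\ne0$. If $q+q_1$ and $q+q_2$ are not both zero, then (3) and (5) show that $U$ is quadratic over $\mathbb C(s)$. This case is treated in Step 5.

Otherwise $q_1=q_2=-q$ and $\sigma q'=2hq$. Then $q$ has no roots other than $\pm1$, and $d:=\deg q=2(c_1+c_2-c_3)$. By (6), the coefficients of $s$ in $U$ and $V$ at infinity are $u=c_1-d/2$ and $v=c_2-d/2$.

If $d=0$, then $uv\neq0$, contradicting (3).

If $d=2$, the leading terms in (4) show that $u^2$ is the leading coefficient of $q$. The branch of $\sqrt q$ asymptotic to $us$ solves the first equation in (4) and is meromorphic at infinity. Uniqueness in (F1) gives $U=\sqrt q$, so Step 5 applies again.

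If $d=1$, the leading terms in (4) give $u,v\in\{0,1\}$. By (3), exactly one of them is zero. Interchanging summands and columns if necessary, we have
$$(c_1,c_2,c_3)=(\tfrac12,\tfrac32,\tfrac32),\qquad q=\kappa(s+1),\qquad h=\tfrac12(s-1).$$
At $s=\pm1$, the roots of $U^2+2hU-q$ correspond to the two exponents and differ by $4e_{1\pm}$. The same holds for $V$ and $e_{2\pm}$. Thus
$$4e_{1\pm}^2=4e_{2\pm}^2=(h^2+q)(\pm1).$$
In particular $|e_{1-}|=|e_{2-}|=\frac12$.

Since $\gamma:=b_1<\frac12$, we must have $e_{1-}=-\frac12$. So the first row is $(\gamma+\frac12;\gamma,\frac12-\gamma)$, and $e_{1+}=-2\gamma$. By (7),
$$e_{3+}=e_{2+}-2\gamma,\qquad e_{3-}=e_{2-}-1.$$
The choices $e_{2+}=2\gamma$ and $e_{2-}=-\frac12$ each contradict the orders of growth in (F2). Hence $e_{2+}=-2\gamma$ and $e_{2-}=\frac12$. This is (h), or (g) if $\gamma=\frac14$.

**Step 5: the quadratic case.** The function $K_1$ can branch only at $\pm1$ and infinity, and it is meromorphic at infinity. So $K_1$ lies in $\mathbb C(s,\sqrt\sigma)=\mathbb C(z)$, where $s=(z+z^{-1})/2$. By (3), so do $K_2$ and $K_3$.

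Consider any generic row with $K\in\mathbb C(z)$. Near 1, $K$ is meromorphic in $t=\sqrt{s-1}$ but not in $s$. By (F2), $e_+\in\frac12+\mathbb Z$, and likewise for $e_-$. Put $k_\pm=\max(0,-2e_\pm)$. Then (F2) also gives:

(∗) The odd part in $t$ of $\log(t^{k_+}F)$ starts with a nonzero multiple of $t^{2|e_+|}$. If $e_+>0$, its coefficient has the sign of $\Gamma(-e_+)$.

For the sign, note that $e_+>0$ implies $c>a$.

Let $N$ be the number of zeros of $F$ on the $z$-sphere with $0,\infty,\pm1$ removed. The rational differential $d\log F$ has residue 1 at each of these zeros and residue $-k_\pm$ at $z=\pm1$. At the two points over $s=\infty$ its residues are $a$ and $a+1-c$. They cannot both be $a$, by uniqueness in (F1). The residues sum to zero, so
$$N=|e_+|+|e_-|-1.\tag{8}$$

*Suppose that the sum is generic.* Then $N_3=N_1+N_2$ and $k_{3\pm}=k_{1\pm}+k_{2\pm}$. Each $k$ is zero or odd. So at each of the points $\pm1$, at least one of $e_1,e_2$ is positive.

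We claim that $|e_3|\le\min(|e_1|,|e_2|)$ at each point. If $|e_1|\ne|e_2|$, or if $e_1=e_2>0$, this follows from (∗), because the leading odd terms cannot cancel. If $e_1=-e_2$, it follows from $k_3=k_1+k_2$.

By (8), $N_1+N_2\le\min(N_1,N_2)$, so $N_1=N_2=0$. Both summands are arcsine and $j_1+j_2\in\{0,1\}^2$. This is (f).

*Suppose that the sum has type $n$.* Now the odd parts in (∗) cancel. Hence $|e_{1\pm}|=|e_{2\pm}|=:r_\pm+\frac12$, and at neither point are both exponents positive. Counting zeros gives $2n=N_1+N_2$, so $n=r_++r_-$.

Comparing orders at 1 with (F3) gives
$$b_3=\tfrac12-r_-\ \ \text{if }e_{1+}=-e_{2+},\qquad b_3=1+r_+-r_-\ \ \text{if }e_{1+}=e_{2+}.$$
The symmetric formulas hold for $b_3'$. Since $b_3,b_3'>0$, either $r_+=r_-=0$, or all four exponents equal $-(r+\frac12)$ with $r\ge1$.

In the latter case all three rows are symmetric, with $c_3=2$ and $a_3=2r+2$. The summands have $a_i=r+1\pm\theta$ and $c_i=1\pm2\theta$, for some $|\theta|<\frac12$. For symmetric rows, the expansion of $F$ at infinity shows that $a(a+1)/(c+1)$ is additive. This gives
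$$\frac{r(r+1)}{1-\theta^2}=\frac43\,r(r+1),$$
which is impossible for $|\theta|<\frac12$.

So both summands are arcsine. Since $K_3$ is rational, (F4) gives $\theta_1+\theta_2=0$. This is (f) or (g). □

### Proof of Theorem 2

Suppose that row 2 does not have type 0. Choose a partition of $\mathcal Y$ into three cells of positive $H_3$-mass on which $H_2$ is not a point mass. Merge the rows onto these three columns.

For a nonempty proper set $B$ of columns, merging further to $\{B,B^c\}$ gives an identity of Theorem 1, which we call the identity at $B$. A row keeps its type there if it charges both $B$ and $B^c$. Otherwise it becomes degenerate.

*Case 1: some row $r\in\{1,2\}$ has type at least 1.* At each column charged by $H_r$ the identity is (b) or (c), so $H_1$ and $H_2$ agree there. Hence $H_1=H_2=H_3$ on the three columns. Some column has mass less than $\frac12$, and there the identity must be (b). So the original rows have types 1 and 0.

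Returning to $\mathcal Y$, the identity at any Borel set with $0<H_r(B)<1$ is (b), and so $H_1(B)=H_2(B)$. An $H_r$-null set is a difference of two such sets. Therefore $H_1=H_2$.

*Case 2: row 1 has type 0 and row 2 is generic.* At a column charged by row 2 the identity is (d) or (e), so row 3 is generic. Therefore (a) never occurs, and row 2 charges all three columns. By (d) and (e),
$$\mu_2(B)=a_2+\mu_1(B^c)\qquad\text{whenever }\mu_1(B^c)>0.$$
Fix a column charged by $\mu_1$, and let $B$ grow from one of the other columns to both. The left side increases strictly and the right side does not increase. This is a contradiction.

*Case 3: both rows are generic.* Each charges at least two columns, so some column $y'$ is charged by both.

Suppose that $\mu_1(y)=0$ for a column $y$. The identity at $\{y\}$ is (e). So $\mu_2(y)=a_3$, $c_3=c_2$, and row 3 is generic. The identity at $\{y'\}$ must be (f), (g) or (h), and each is impossible:

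- In (f), $c_3=c_2+2\theta_1\neq c_2$.
- In (g), the sum has type 0.
- In (h), all beta parameters of the summands are less than $a_3$, whereas $\mu_2(\{y'\}^c)\ge a_3$.

By symmetry, both rows charge all columns, and every identity is (f), (g) or (h).

Among these identities, the numbers $a_1,c_1,a_2,c_2$ determine the unordered pair of beta parameters of each summand. So $H_i(y)\in\{p_i,1-p_i\}$ for all three columns, with a fixed $p_i$. The masses are positive and sum to one, so all equal $\frac13$. But in (f), (g) and (h), the summands have equal means only when both means are $\frac12$. This is a contradiction.

The formula $\mu_3=\mu_1+\mu_2$ follows from (2). □

### Proof of Theorem 3

*Sufficiency.* Each listed prior can be built from a gamma random measure with parameter $\alpha$. Attach an independent conditional $\mathbf Q_x$ to each of its atoms, and normalize. In (i) and (ii), $\mathbf Q_x$ is a random point mass when $\alpha(\{x\})=0$.

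The independence in Definition 1 then follows from that of gamma variables and their proportions. The Laplace functional of the gamma measure gives
$$E\Big[\Big(\int u\,d\mathbf Q_A\Big)^{-\alpha(A)}\Big]=\exp\Big(-\int_AE\Big[\log\int u\,d\mathbf Q_x\Big]\alpha_c(dx)\Big)\prod_{x\in A}E\Big[\Big(\int u\,d\mathbf Q_x\Big)^{-\alpha(\{x\})}\Big],$$
where $\alpha_c$ is the nonatomic part of $\alpha$.

For (i) and (ii), the stated laws of $\mathbf Q_A$ follow from (2). For (iii), use (F4) and the formula $E\log(s-S)=\log((s+\sqrt\sigma)/2)$ for the arcsine law. For (iv), use Theorem 1; the three-row table needs only (a), (d) and (e).

*Necessity.* We identify each set of positive $\alpha$-mass with its row, and ignore null sets. If all sets have type 0, then $\mu_A(B)=\alpha(\mathcal X)P_0(A\times B)$, which gives (i).

**Step 1: the $\mathcal Y$-marginal $H$ of $P_0$ is not carried by two points.** Apply Theorem 2 to the pairs $A,A^c$. If $\mathcal X$ has type 0, then so has every set.

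Otherwise $\mathcal X$ has type 1. Every $A$ then has $H_A=H$ and a type $n(A)\in\{0,1\}$. By Theorem 2, $n$ is finitely additive. Since $n\le\alpha$, it is countably additive, and hence is a point mass $\delta_{x_0}$. As $\mu_{\{x_0\}}\neq0$, we have $\alpha(\{x_0\})>1$. This is (ii).

From now on there are two columns. If $\alpha$ is carried by two points, Theorem 1 gives (iv). So assume that it is not.

**Step 2: some set has type at least 1.** Adding the complement, we see that $\mathcal X$ has type 1 or 3.

Type 3 would force every proper subset to have type 1 or 2. In a partition into three sets, two of them would then add up to a proper subset of type 3, a contradiction.

So $\mathcal X$ has type 1 and every pair $A,A^c$ satisfies (b). The argument of Step 1 gives (ii).

It remains to treat the case in which all sets are generic or of type 0, and some set is generic.

**Step 3: partitions into three sets.** We first show that two sets of such a partition cannot satisfy (g) or (h). In both identities the first summand has $e_+,e_-<0$. By (d) and (e), it cannot be added to a row of type 0. So the third set is generic.

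In (h), neither summand is arcsine. The third set would have to satisfy (h) with each of them, which requires both $c=\frac32$ and $c=\frac12$.

In (g), any row that can be added to $[-\theta;(1,1)]$ is arcsine, and has either $j=(0,0)$ or parameter $\theta$. This applies to the third set and to its union with the second. By (F4), the union has $j\ne(0,0)$, so its parameter is $\theta$. The third set then has parameter 0 and is not generic, a contradiction.

We now claim that a three-set partition containing a generic set has one of two forms:

(A) All three rows are arcsine, and their vectors $j$ sum to an element of $\{0,1\}^2$.

(B) The rows are the three rows in (iv).

If all three sets are generic, each pair satisfies (f), which gives (A).

If exactly two are generic, these two satisfy (f). By (d) and (e), each parameter of the third row is 0 or $\frac12$. It can be $\frac12$ only if the corresponding $j_\pm$ vanishes for both generic rows. This again gives (A).

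If exactly one is generic, let its exponents be $e_\pm$. The other two sets and their union have type 0. All three have $b\in\{0,e_+\}$ and $b'\in\{0,e_-\}$. These parameters are additive, which gives (B).

If $\alpha$ is carried by three points, (A) gives (iii) and (B) gives (iv).

**Step 4: $\alpha$ is not carried by three points.** We show that (B) implies (A). One of the three sets in (B) can be split. It is not a degenerate set, because a smaller degenerate row could not be added to the generic one. So the generic set splits into $A'$ and $A''$, at least one of which is generic.

Let $C$ be the union of the two degenerate sets, and apply Step 3 to $A',A'',C$. Only $C$ and at most one of $A',A''$ can have type 0, and $C$ is nondegenerate. So this partition has form (A). Hence $C$ has row $(1;\frac12,\frac12)$, that is, $\beta=\beta'=\frac12$. The original partition therefore has form (A) too.

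Now take any Borel set $A$. Choose a partition into at least three cells that refines both $A$ and a fixed generic set. Some cell is generic. Apply (A) to that cell, any other cell, and the remainder. This shows that all cells, and $\mathcal X$ itself, are arcsine.

By (F4), the vectors $j$ of the cells sum to that of $\mathcal X$, and every union of cells is arcsine. Hence $j_+(\cdot)$ and $j_-(\cdot)$ are finitely additive with values in $\{0,1\}$. They are bounded by $2\alpha$, so each is zero or a point mass. The conditions on the atoms in (iii) say that the corresponding singletons are rows. This gives (iii). □

### Proof of Corollary 1

By Theorem 3, the prior and the posteriors belong to (i), (ii) or (iii). We use the EDP updating rule (WMP, Proposition 3): an observation $(x,y)$ adds $\delta_x$ to $\alpha$ and $\delta_y$ to $\mu(\cdot,x)$.

Suppose that the prior is in (ii) and is not a DP. With positive probability, $X_1\ne x_0$. The posterior row of $\{x_0\}$ still has type 1 and mean $H$, which rules out (i) and (iii). The row of $\{X_1\}$ has a different mean, which rules out (ii).

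Suppose that the prior is in (iii). With positive probability, the first two observations both equal $(x,+)$, for a point $x$ carrying neither $j_+$ nor $j_-$. With $a=\alpha(\{x\})$, the posterior row of $\{x\}$ is $(a+2;a+\frac52,a+\frac12)$. This row is generic and not arcsine, so it occurs in none of (i)–(iii). □

### Proof of Proposition 1

Choose disjoint sets $C_0,\dots,C_K$ of positive $\nu$-mass. Put
$$T_0(C)=\nu(C),\qquad T_r(C)=\sum_{z\in C}\mathbf P(\{z\})^r\quad(r\ge1),$$
and define the bounded random variable
$$D=\det\big(T_r(C_l)\big)_{0\le r,l\le K}.$$
The urn scheme of Blackwell and MacQueen (1973), together with conjugacy, gives for bounded measurable $\varphi$
$$E_{DP(\nu)}[\varphi D]=\kappa\int_{C_0\times\dots\times C_K}\sum_\pi\operatorname{sgn}(\pi)\,E_{DP(\nu+\sum_l\pi(l)\delta_{z_l})}[\varphi]\ \nu(dz_0)\cdots\nu(dz_K).$$
Here $\pi$ ranges over the permutations of $\{0,\dots,K\}$. The constant $\kappa>0$ is the probability factor attached to a tie pattern with block sizes $1,\dots,K$, so it does not depend on $\pi$.

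Suppose that $\varphi$ depends only on the masses of a partition into at most $K$ cells. Two of the $z_l$ lie in the same cell, and exchanging their multiplicities leaves the expectation unchanged. So the alternating sum is zero.

Now take $\varphi=\prod_l\mathbf P(C_l)^l$. The alternating sum is a positive multiple of $\det\big((\nu(C_l)+r)_l\big)_{r,l}$, where $(\cdot)_l$ is the rising factorial. Column $l$ is a monic polynomial of degree $l$ in $r$, so this is a nonzero Vandermonde determinant.

For small $\varepsilon>0$, the function $1+\varepsilon D$ is therefore a probability density with respect to $DP(\nu)$, and it defines the required prior. □
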